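\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hVar}{\widehat{\operatorname{Var}}}
\newcommand{\TTE}{\mathrm{TTE}}
\newcommand{\hTTE}{\widehat{\mathrm{TTE}}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\fin}{f_{\mathrm{in}}}
\newcommand{\fcut}{f_{\mathrm{cut}}}

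\title{A Coupling Proof of the Variance Bound for\\ Two-Stage Rollout Designs with Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-stage rollout experiment selects some clusters of a network and then gradually treats individuals inside them. Cortez-Rodriguez, Eichhorn and Yu bounded the variance of the associated interpolation estimator by three terms, which account for extrapolation, imbalance between clusters, and effects cut by the clustering. We give a short, self-contained proof of their theorem. A random sample can be conditioned to contain a given small set by exchanging a few of its members, and such an exchange barely moves the average outcome. This yields one covariance inequality that handles both stages of the experiment. The resulting bound is slightly stronger than the original and holds at every sample size. We also show that the degree parameter in the theorem must bound out-degrees as well as in-degrees.
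\end{abstract}

\section{Introduction}\label{sec:intro}

In an experiment on a network, treating one person can change the outcomes of others. Because of this interference, a comparison of treated and untreated individuals need not reveal the \emph{total treatment effect} (TTE), which is the change in the average outcome caused by treating the whole population \citep{sobel2006,hudgens2008}. A \emph{staggered rollout} offers another route: record the average outcome while the treated fraction grows, and extrapolate to full treatment.

Extrapolating from a small treated fraction is noisy. \citet{cey2025} therefore concentrate the treatment budget on a random collection of clusters. Their main result, Theorem~4.4 of that paper, bounds the variance of the resulting estimator and identifies the properties of a clustering that affect it. This paper gives a simpler proof of that theorem.

\paragraph{Related Work.}
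Randomizing over clusters of a graph is a standard response to interference \citep{ugander2013,eckles2017}, and \citet{eichhorn2024} study it for the low-order outcome models used here. Interpolation estimators are due to \citet{yu2022} for linear outcomes and to \citet{cey2022} for polynomial outcomes.

The only earlier proof of the two-stage bound that we know is that of \citet{cey2025}, which uses different arguments for the two stages. For the rollout stage, it estimates ratios of falling factorials by a binomial expansion. From this it bounds the covariance between two sets being treated in two rounds, assuming that the later round treats at least $2\beta^2+\beta-1$ individuals, where $\beta$ is the order of the model. It inserts this bound into a lemma of \citet{cey2022}, and then recasts the second stage as a one-stage experiment. For the selection stage, it carries out two further calculations with sums over pairs of sets. We replace all of these steps by one lemma. We keep their outer framework: conditioning on the selected set, the formula for the conditional mean, the elementary bound on the interpolation weights, and the separation of within-cluster effects from cut effects.

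The idea behind our lemma is classical. Writing a covariance as a mean times the expected change under a size-bias coupling goes back to \citet{baldi1989} and \citet{goldstein1996}. Exchange couplings for sampling without replacement are familiar from Poisson approximation \citep{barbour1992}. An alternative for polynomials with nonnegative coefficients is to discard the negative covariances of disjoint sets, as is done in the selection stage of \citet{cey2025} and in \citet[Proposition~9.1]{jain2025}. Other perturbation arguments have also been used under interference: \citet{viviano2023} apply the Efron--Stein inequality to independently assigned clusters, and \citet{park2026} build conservative variance estimators from Poincar\'e inequalities. Our proofs do not rely on any result from these works.

\paragraph{Contributions.}
Both stages of the design sample blocks of equal size uniformly at random. The blocks are clusters in the first stage and single individuals in the second. From this observation we obtain the following.
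\begin{itemize}
\item One covariance inequality (Lemma~\ref{lem:swap}), applied in each stage, proves the variance bound. No covariance between rounds is computed, and no sum over pairs of sets appears.
\item The bound improves. The summand $4\beta^3$ and a factor $q/p$ disappear, $d^2$ becomes at most $\beta d$, and no lower bound on the number of treated individuals is needed.
\item We make the degree convention explicit. As in \citet{cey2022}, our $d$ bounds both in- and out-degrees. \citet{cey2025} define $d$ by in-degrees alone, but their proof uses both, and the inequality is false otherwise (Remark~\ref{rem:degree}).
\end{itemize}
For completeness, we also derive their bias formula and their exact variance for linear models, in a few lines each.

\section{Preliminaries}\label{sec:prelim}

The population is $[n]=\{1,\dots,n\}$. A vector $\bz\in\{0,1\}^n$ records who is treated, and $Y_i(\bz)\in\mathbb{R}$ is the resulting outcome of individual $i$. The functions $Y_i$ are fixed, so all randomness comes from the design. A directed graph on $[n]$, in which $i$ has in-neighborhood $\cN_i$, describes the interference.

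\medskip\noindent
\textbf{Assumption 1 (Neighborhood Interference):} $Y_i(\bz)$ depends only on $(z_j)_{j\in\cN_i}$.

\medskip\noindent
Each outcome then has a unique multilinear expansion
\[
Y_i(\bz)=\sum_{\cS\subseteq[n]}c_{i,\cS}\prod_{j\in\cS}z_j,
\qquad c_{i,\cS}=0\ \text{ unless }\ \cS\subseteq\cN_i .
\]

\noindent
\textbf{Assumption 2 ($\beta$-Order Interactions):} These expansions have degree at most $\beta$, where $\beta\ge1$.

\medskip\noindent
We call this a \emph{$\beta$-order model}, and we let $Y_{\max}$ be an upper bound on all $|Y_i(\bz)|$. The degree parameters are
\[
\din=\max_i|\cN_i|,\qquad \dout=\max_j|\{i:j\in\cN_i\}|,\qquad d=\max(\din,\dout).
\]
Our bound depends on them only through
\[
D:=\min(\beta,\din)\cdot\dout\le d^2 .
\]

Since the estimator uses only population averages, we sum over $i$ once and for all. Put
\[
w_\varnothing=0,\qquad w_\cS=\frac1n\sum_{i=1}^n c_{i,\cS}\quad(\cS\neq\varnothing),
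\qquad f(A)=\sum_{\cS\subseteq A}w_\cS .
\]
Thus $f(A)$ is the change in the average outcome when the set $A$ is treated, and the estimand is
\[
\TTE=\frac1n\sum_{i=1}^n\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big)=f([n]).
\]

\section{Two-Stage Rollout Designs}\label{sec:design}

The design, estimator and clustering statistics in this section are those of \citet{cey2025}. As there, the parameters are such that all sample sizes are integers.

\begin{definition}[Two-Stage Rollout Design]
Fix $0<p\le q\le1$.

\textbf{Stage 1:} Draw a set $\cU\subseteq[n]$ of size $pn/q$ that contains each individual with probability $p/q$.

\textbf{Stage 2:} Draw sets $\varnothing=\cT_0\subseteq\cT_1\subseteq\dots\subseteq\cT_\beta\subseteq\cU$ such that, given $\cU$, each $\cT_t$ is a uniformly random subset of $\cU$ of size $(tq/\beta)|\cU|=tpn/\beta$. The assignment $\bz^t$ in round $t$ is the indicator vector of $\cT_t$.
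\end{definition}

\begin{example}[Clustered CRD Rollout Design]\label{ex:cluster}
Let $\Pi$ be a partition of $[n]$ into $n_c\ge2$ clusters of equal size. Take $\cU$ to be the union of $n_cp/q$ clusters chosen by a completely randomized design (CRD), that is, uniformly without replacement.
\end{example}

The estimator is
\begin{equation}\label{eq:est}
\hTTE=\frac{q}{np}\sum_{t=0}^\beta h_t\sum_{i=1}^nY_i(\bz^t),
\qquad
h_t=\prod_{s\ne t}\frac{\beta/q-s}{t-s}-\prod_{s\neq t}\frac{-s}{t-s},
\end{equation}
where $s$ ranges over $\{0,\dots,\beta\}$. Lagrange interpolation at the nodes $tq/\beta$ gives
\begin{equation}\label{eq:lagrange}
\sum_{t=0}^\beta h_t\,P(tq/\beta)=P(1)-P(0)
\end{equation}
for every polynomial $P$ of degree at most $\beta$. In particular $\sum_th_t=0$, so the baseline outcomes cancel and
\begin{equation}\label{eq:estf}
\hTTE=\frac qp\sum_{t=1}^\beta h_t\,f(\cT_t).
\end{equation}

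Given $\Pi$, write $f=\fin+\fcut$, where $\fin$ keeps the terms $w_\cS$ with $\cS$ inside one cluster and $\fcut$ keeps those with $\cS$ meeting at least two. The \emph{average effect} of a cluster $\pi\in\Pi$ and the \emph{cut effect} are
\[
\bar L_\pi=n_c\,f(\pi),\qquad C(\delta(\Pi))=\fcut([n]).
\]

\section{Theoretical Results}\label{sec:results}

For numbers $a_1,\dots,a_N$ with mean $\bar a$, write $\hVar(a_j)=\frac1N\sum_j(a_j-\bar a)^2$. All proofs are in Appendix~\ref{app:proofs}. We begin with the mean of the estimator.

\begin{theorem}[{\citealp[Theorem~4.1]{cey2025}}]\label{thm:bias}
For any $\beta$-order model and any Two-Stage Rollout Design, $\E[\hTTE\mid\cU]=\frac qpf(\cU)$. Consequently, the bias of $\hTTE$ is
\[
\sum_{\cS}w_\cS\Big[\tfrac qp\Pr(\cS\subseteq\cU)-1\Big].
\]
\end{theorem}

The main theorem concerns the variance.

\begin{theorem}\label{thm:var}
Consider a $\beta$-order model with all $c_{i,\cS}\ge0$ and the design of Example~\ref{ex:cluster}. Then
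\begin{equation}\label{eq:new}
\begin{split}
\Var(\hTTE)\le{}&(1-q)\,\frac{q^2\beta^2Y_{\max}^2}{pn}\Big(\frac\beta q\Big)^{2\beta}D
+\frac{q-p}{p(n_c-1)}\hVar(\bar L_\pi)\\
&+\Big(1-\frac pq\Big)\frac{2DY_{\max}}{n_c}\,C(\delta(\Pi)).
\end{split}
\end{equation}
In particular,
\begin{equation}\label{eq:old}
\begin{split}
\Var(\hTTE)\le{}&\Ind(q<1)\,\frac{q^3\beta^2Y_{\max}^2}{p^2n}\Big(\frac\beta q\Big)^{2\beta}(d^2+4\beta^3)
+\frac{q-p}{p(n_c-1)}\hVar(\bar L_\pi)\\
&+\Ind(q>p)\,\frac{2d^2Y_{\max}}{n_c}\,C(\delta(\Pi)).
\end{split}
\end{equation}
\end{theorem}

Inequality \eqref{eq:old} is Theorem~4.4 of \citet{cey2025}. The middle term is the variance of a sample mean of the numbers $\bar L_\pi$. The other two terms have a common origin. Suppose that a random fraction $\rho$ of some blocks of size $m$ is treated. We show that the covariance between any two parts of $f$ is then at most $(1-\rho)mDY_{\max}/n$ times the mean of either part. Taking $m=1$ gives the first term. Taking $m=n/n_c$, and using the mean of $\fcut$, gives the third.

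\begin{remark}[Out-degrees are needed]\label{rem:degree}
Let $n$ be even, $\beta=1$, $p=q=\frac12$, $\cN_i=\{1,i\}$ and $Y_i(\bz)=z_1$. Then $\hTTE=2\cdot\Ind(1\in\cT_1)$ has variance $1$. With $Y_{\max}=1$ and $\din=2$ in place of $d$, the right side of \eqref{eq:old} would be $16/n$. Hence $d$ cannot be read as the maximum in-degree alone. The original proof uses out-degrees when it bounds the number of individuals with an in-neighbor in a given cluster by $nd/n_c$. In this example $D=n$, and \eqref{eq:new} holds with equality.
\end{remark}

\subsection{The $\beta=1$ Setting}

In a linear model there is no cut effect, and the variance can be found exactly. Let $L_j=nw_{\{j\}}$ be the summed effect of treating $j$ on all outcomes.

\begin{theorem}[{\citealp[Theorem~4.7]{cey2025}}]\label{thm:linear}
For $\beta=1$ and the design of Example~\ref{ex:cluster} with $|\cU|\ge2$,
\[
\Var(\hTTE)=\frac{1-q}{pn-q}\,\hVar(L_j)+\frac{(q-p)(pn-1)}{p(n_c-1)(pn-q)}\,\hVar(\bar L_\pi).
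\]
\end{theorem}

\appendix
\section{PROOFS}\label{app:proofs}

\subsection*{Theorem~\ref{thm:bias}}

\begin{proof}
We follow the argument of \citet{cey2025}. Given $\cU$, consider the polynomial
\[
P(x)=\sum_{\cS\subseteq\cU}w_\cS\prod_{k=0}^{|\cS|-1}\frac{x|\cU|-k}{|\cU|-k},
\]
which has degree at most $\beta$. At $x=tq/\beta$ the product equals $\Pr(\cS\subseteq\cT_t\mid\cU)$, so $P(tq/\beta)=\E[f(\cT_t)\mid\cU]$. Also $P(0)=0$ and $P(1)=f(\cU)$. Now \eqref{eq:lagrange} and \eqref{eq:estf} give $\E[\hTTE\mid\cU]=\frac qpf(\cU)$. Averaging over $\cU$ and subtracting $\TTE=\sum_\cS w_\cS$ gives the bias.
\end{proof}

\subsection*{Theorem~\ref{thm:var}}

Assume that all $c_{i,\cS}\geq0$. A \emph{part} of $f$ is a function obtained from $f$ by replacing some (possibly none) of the coefficients $w_\cS$ by zero. An individual $j$ affects at most $\dout$ outcomes, and the coefficients of outcome $i$ sum to $Y_i(\mathbf 1)\le Y_{\max}$. Hence every part $g$ satisfies
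\begin{equation}\label{eq:lip}
g(A)-g(B)\le\sum_{j\in A\setminus B}\ \sum_{\cS\ni j}w_\cS\le\frac{\dout Y_{\max}}{n}\,|A\setminus B|
\qquad\text{for all }A,B\subseteq[n].
\end{equation}

\begin{lemma}\label{lem:swap}
Fix a collection of disjoint blocks in $[n]$, each of size $m$. Choose a fraction $\rho$ of them uniformly without replacement, and let $\cT$ be their union. For any parts $g,g'$ of $f$,
\[
\Cov\big(g(\cT),g'(\cT)\big)\le(1-\rho)\,\frac{mDY_{\max}}{n}\,\E[g(\cT)].
\]
\end{lemma}

\begin{proof}
Fix $\cS$ with $w_\cS>0$ and $\Pr(\cS\subseteq\cT)>0$, and call a block \emph{required} if it meets $\cS$. Form $\cT'$ from $\cT$ by adding the missing required blocks and removing equally many non-required blocks, chosen uniformly. There are enough to remove because $\Pr(\cS\subseteq\cT)>0$.

The construction is symmetric in the non-required blocks, so $\cT'$ has the law of $\cT$ conditioned on $\cS\subseteq\cT$. At most $|\cS|\le\min(\beta,\din)$ blocks are required, and each is missing with probability $1-\rho$, so $\E|\cT'\setminus\cT|\le(1-\rho)\,m\min(\beta,\din)$. By \eqref{eq:lip},
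\begin{align*}
\Cov\big(\Ind(\cS\subseteq\cT),g'(\cT)\big)
&=\Pr(\cS\subseteq\cT)\;\E\big[g'(\cT')-g'(\cT)\big]\\
&\le\Pr(\cS\subseteq\cT)\,(1-\rho)\,\frac{mDY_{\max}}n .
\end{align*}
Multiply by $w_\cS$ and sum over the terms of $g$.
\end{proof}

We also recall the variance of a sample mean. If $\rho N$ of the numbers $a_1,\dots,a_N$, $N\ge2$, are drawn uniformly without replacement, then their mean has variance
\begin{equation}\label{eq:srs}
\frac{1-\rho}{\rho(N-1)}\,\hVar(a_j).
\end{equation}
Indeed, each draw has variance $\hVar(a_j)$, and two distinct draws have covariance $-\hVar(a_j)/(N-1)$, because the sum of all $N$ draws is constant.

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Put $r=p/q$. By the law of total variance and Theorem~\ref{thm:bias},
\[
\Var(\hTTE)=\E\big[\Var(\hTTE\mid\cU)\big]+r^{-2}\Var\big(f(\cU)\big).
\]

\noindent\underline{First Term:}
For $t\ge1$, the second product defining $h_t$ vanishes. The first has $\beta$ factors, each of absolute value at most $\beta/q$. If $t<\beta$, the factor with $s=\beta$ has absolute value at most $(1-q)\beta/q$. So, whether $t<\beta$ or $t=\beta$,
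\[
h_t^2\,(1-tq/\beta)\le(1-q)(\beta/q)^{2\beta}.
\]
Each individual lies in $\cT_t$ with probability at most $p$, so $\E[f(\cT_t)]\le pf([n])\le pY_{\max}$. Apply Cauchy--Schwarz to \eqref{eq:estf}, and then Lemma~\ref{lem:swap} with the individuals of $\cU$ as blocks ($m=1$, $\rho=tq/\beta$):
\begin{align*}
\E\big[\Var(\hTTE\mid\cU)\big]
&\le\frac{\beta}{r^2}\sum_{t=1}^\beta h_t^2\;\E\big[\Var(f(\cT_t)\mid\cU)\big]\\
&\le\frac{\beta}{r^2}\sum_{t=1}^\beta h_t^2\Big(1-\frac{tq}\beta\Big)\frac{DY_{\max}}n\,\E[f(\cT_t)]
\;\le\;(1-q)\,\frac{q^2\beta^2Y_{\max}^2}{pn}\Big(\frac\beta q\Big)^{2\beta}D .
\end{align*}

\noindent\underline{Second Term:}
With every function evaluated at $\cU$, bilinearity gives
\[
\Var(f)=\Var(\fin)+\Cov(\fcut,\fin)+\Cov(\fcut,f).
\]
The quantity $\fin(\cU)/r$ is the mean of $\bar L_\pi$ over the selected clusters, so its variance is given by \eqref{eq:srs}. Two given clusters are both selected with probability $r\cdot\frac{rn_c-1}{n_c-1}\le r^2$, so $\E[\fcut(\cU)]\le r^2C(\delta(\Pi))$. Apply Lemma~\ref{lem:swap} to both covariances, with the clusters as blocks ($m=n/n_c$, $\rho=r$):
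\[
r^{-2}\Var\big(f(\cU)\big)\le\frac{q-p}{p(n_c-1)}\hVar(\bar L_\pi)+(1-r)\,\frac{2DY_{\max}}{n_c}\,C(\delta(\Pi)).
\]

Adding the two terms proves \eqref{eq:new}. Inequality \eqref{eq:old} follows, since $D\le d^2$, $q/p\ge1$, $1-q\le\Ind(q<1)$ and $1-p/q\le\Ind(q>p)$.
\end{proof}

\subsection*{Theorem~\ref{thm:linear}}

\begin{proof}
Here $h_1=1/q$, so $\hTTE$ is the mean of $L_j$ over $\cT_1$. Its conditional expectation $M=\E[\hTTE\mid\cU]$ is the mean of $L_j$ over $\cU$, which is also the mean of $\bar L_\pi$ over the selected clusters. Put $\kappa=\frac{1-q}{pn-q}$. Using \eqref{eq:srs} in each stage,
\[
\Var(M)=\frac{q-p}{p(n_c-1)}\hVar(\bar L_\pi),
\qquad
\Var(\hTTE\mid\cU)=\kappa\Big(\frac1{|\cU|}\sum_{j\in\cU}L_j^2-M^2\Big).
\]
All individuals are equally likely to lie in $\cU$, so the last bracket has expectation $\hVar(L_j)-\Var(M)$. Therefore
\[
\Var(\hTTE)=\kappa\,\hVar(L_j)+(1-\kappa)\Var(M),
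\]
and the claim follows from $1-\kappa=\frac{pn-1}{pn-q}$.
\end{proof}

\end{document}
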